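# LIMITS OF STEPSIZE SELECTION IN THE QUANTIZED QUASI-SUBGRADIENT METHOD ON A CUBE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much the quantized quasi-subgradient method of Yu and Hu can gain from variable stepsizes. The constraint set is the cube $[-N\Delta,N\Delta]^n$ with $n\ge2$, the iterates are rounded to $\Delta\mathbb Z^n$, and the objective is quasi-convex and satisfies a Hölder condition of order $p$ with modulus $L$. With exact quasi-subgradients, a constant stepsize guarantees the tolerance $L(r\Delta)^p$ with $r=4\sqrt{nN}$. For $4\le N\le 2^{n/4}/n$, we construct an instance on which no sequence of stepsizes reduces $r$ by more than an absolute factor. In fixed dimension, by contrast, stepsizes alone reduce $r$ to a constant $C_n$, which must be at least exponential in $n$. We also determine the cost of this improvement. If $2\le q\le n$, $N^{1/q}\le r\le N^{1/(q-1)}$ and $r\ge C_n$, then the best stepsize rule needs $N^q/r^{1+q(q-1)/2}$ iterations in the worst case, up to a factor $O_n(\log N)$.

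**Keywords.** Quasi-convex optimization; Subgradient method; Quantization; Stepsize rule; Lower bound.

**2020 Mathematics Subject Classification.** 90C26, 90C60, 65K05.

## 1. Introduction

When the iterates of an algorithm are stored or transmitted with finite precision, a constrained minimization problem takes the form

$$\min f(x)\quad\text{s.t.}\quad x\in X\cap\Lambda,\qquad \Lambda:=\Delta\mathbb Z^n. \tag{1.1}$$

Here $f:\mathbb R^n\to\mathbb R$ is continuous and quasi-convex, $X$ is closed and convex, and $\Delta>0$. We write $f_*$ for the optimal value of (1.1) and $X^*$ for its solution set.

Subgradient methods for quasi-convex functions were analyzed by Kiwiel [8], and their inexact versions by Hu, Yang and Sim [6]. Rounded iterates were studied for convex distributed problems in [12, 14]. Yu and Hu [15] combined these lines of work in the quantized approximate quasi-subgradient method (QAQSGM), which they analyzed for a constant stepsize. Let $X=[-N\Delta,N\Delta]^n$, and let $f$ satisfy a Hölder condition of order $p$ with modulus $L$. For exact quasi-subgradients and the optimized constant stepsize, [15, Theorem 3.1] gives

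$$\liminf_{k\to\infty}f(x_k)-f_*\le L\big(\sqrt n\,\Delta(1+\sqrt{1+4N})\big)^p\le L\big(4\sqrt{nN}\,\Delta\big)^p. \tag{1.2}$$

On a fixed cube, this corresponds to a resolution of order $\sqrt\Delta$, although the lattice has spacing $\Delta$.

For convex problems, better accuracy has been obtained by changing the quantizer, through stochastic rounding [10] or adaptive grids [3]. Kim and Park [7] proved hitting-time lower bounds for stochastic rounding on quadratics with a fixed stepsize. For smooth convex problems in exact arithmetic, the gains available from stepsizes alone, and their limits, are studied in [1, 11]. These results do not say what arbitrary stepsizes can achieve under rounding to the nearest lattice point.

We address this question for the QAQSGM. Write the tolerance as $L(r\Delta)^p$ and put

$$T_q(N,r):=\frac{N^q}{r^{1+q(q-1)/2}},\qquad q=2,3,\dots$$

For exact quasi-subgradients and $n\ge2$, our results are as follows.

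1. If $4\le N\le2^{n/4}/n$, then no stepsizes guarantee $r<2^{-14}\sqrt{nN}$, however long the method runs (Theorem 3.1). Thus (1.2) has the optimal order once $n$ exceeds a constant multiple of $\log N$.
2. In fixed dimension, a constant $r=C_n$ independent of $N$ is attainable (Theorem 3.3 and Corollary 3.1).
3. If $2\le q\le n$, $N^{1/q}\le r\le N^{1/(q-1)}$ and $r\ge C_n$, then the optimal worst-case number of iterations is $T_q(N,r)$, up to a factor $O_n(\log N)$. For $r=C_n$ it is $N^n$, up to the same factor (Corollary 3.2).

The square root in (1.2) is therefore the first in a sequence of breakpoints:

| $r$ | $N^{1/2}$ | $N^{1/3}$ | $N^{1/4}$ | $N^{1/q}$ | $C_n$ |
|---|---|---|---|---|---|
| iterations | $N$ | $N^{5/3}$ | $N^{9/4}$ | $N^{(q+1)/2-1/q}$ | $N^n$ |
| dimension | $n\ge2$ | $n\ge3$ | $n\ge4$ | $n\ge q$ | $n\ge2$ |

The lower bounds use a truncated power of the norm, which is quasi-convex but not convex, and one fixed, unfavorable quasi-subgradient at each lattice point. They hold for all stepsize sequences simultaneously. Hence they cover line searches, random rules, and rules that know the solution. The upper bounds also allow noise and errors.

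Section 2 fixes the notation and the assumptions. Section 3 states the method, proves the two lower bounds, and constructs a stepsize rule that nearly attains the second one.

## 2. Notations and preliminary results

We write $\|\cdot\|$ for the Euclidean norm, $\mathbb S$ for the unit sphere, $e_i$ for the coordinate vectors, and $\mathbb P_Z$ for the projection onto $Z$. For a subspace $V$ we put $z_V:=\mathbb P_Vz$. Constants in $O_n(\cdot)$ depend only on $n$.

For $\varepsilon\ge0$, the $\varepsilon$-quasi-subdifferential [6, 8] is

$$\partial^*_\varepsilon f(x):=\{g:\ \langle g,y-x\rangle\le0\ \text{ whenever } f(y)<f(x)-\varepsilon\}.$$

The following assumptions are in force throughout.

**Assumption 1.** *$X=[-N\Delta,N\Delta]^n$, where $n\ge2$ and $N$ is a positive integer. Its diameter is $d:=2\sqrt nN\Delta$.*

**Assumption 2.** *There are $L,p>0$ such that $f(x)-f_*\le L\operatorname{dist}^p(x,X^*)$ for all $x\in\mathbb R^n$.*

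The first lemma is a form of [8, Lemma 6] and [15, Lemma 3.2].

**Lemma 2.1.** *Let $x^*\in X^*$, $g\in\partial_\varepsilon^*f(x)\cap\mathbb S$ and $a>0$. If $\langle g,x-x^*\rangle<a$, then $f(x)<f_*+La^p+\varepsilon$.*

*Proof.* Take $b\in(0,a)$ with $b>\langle g,x-x^*\rangle$, and let $y=x^*+bg$. Then $\langle g,y-x\rangle>0$, so $f(x)-\varepsilon\le f(y)\le f_*+Lb^p$. ■

Both lower bounds use the function

$$f_r(x):=L\min\{\|x\|,r\Delta\}^p.$$

It is continuous and quasi-convex, has $X^*=\{0\}$ and $f_*=0$, and satisfies Assumption 2. Its strict sublevel set at the height $L(r\Delta)^p$ is the open ball of radius $r\Delta$. Hence

$$u\in\mathbb S,\ \ \langle u,x\rangle\ge r\Delta\quad\Longrightarrow\quad f_r(x)=L(r\Delta)^p\ \text{ and }\ u\in\partial_0^*f_r(x). \tag{2.1}$$

The quantization operator of [14, 15] is $\mathbb Q:=\mathbb P_{X\cap\Lambda}\circ\mathbb P_X$. Ties may be broken arbitrarily. **In all proofs and constructions we rescale so that $\Delta=1$.**

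Let $[a]$ denote a nearest integer to $a$, applied coordinatewise to vectors. Then $|[a]|\le2|a|$. For $z\in X\cap\mathbb Z^n$ and $h\in\mathbb R^n$, every value of $\mathbb Q(z-h)$ has the form

$$\mathbb Q(z-h)=\mathbb P_X(z-[h]). \tag{2.2}$$

**Remark 2.1.** The proof of (1.2) uses the fact that every point of $X$ lies within $\sqrt n\Delta$ of $X\cap\Lambda$. This is true for our cube. It is not true for every compact convex set, so [15, Theorem 3.1] needs a hypothesis of this kind. For example, let $X$ be the segment from $0$ to $x_0=(N,1)$, with $\Delta=1$ and $f=\|\cdot\|$. Then no stepsize below $N/2$ moves $x_0$.

## 3. Quantized Quasi-Subgradient Method with Variable Stepsizes

We leave the method of [15] unchanged except for its stepsize.

**QAQSGM with variable stepsizes.** Starting from $x_0\in X\cap\Lambda$, iterate

$$x_{k+1}=\mathbb Q(x_k-v_k\tilde g_k),\qquad \tilde g_k=g_k+\xi_k,\qquad g_k\in\partial^*_{\varepsilon_k}f(x_k)\cap\mathbb S. \tag{3.1}$$

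The stepsize $v_k>0$ may be chosen after $\tilde g_k$ is observed.

A run is *exact* if $\xi_k=0$ and $\varepsilon_k=0$ for all $k$. A *selection* for $f$ assigns one vector $g(x)\in\partial_0^*f(x)\cap\mathbb S$ to each $x\in X\cap\Lambda$. Our constructions specify it only at the points that matter. Elsewhere it is arbitrary.

### 3.1. Lower Bound on the Tolerance in High Dimension

We construct a set of lattice points that no step can leave. At the critical points of this set, the direction is a slight tilt of a vector in $\{0,\pm1\}^n$ orthogonal to the current point. Short steps lose the tilt in rounding, and long steps overshoot.

**Lemma 3.1.** *Let $4\le M\le2^{n/4}/n$ and $r=2^{-14}\sqrt{nM}$. Put*

$$W(z):=\sum_{i=1}^n\min\{z_i^2,M^2\},\qquad Z:=\{z\in\mathbb Z^n:\ W(z)\ge nM^2/256\}.$$

*For each $z\in Z$ there is $u\in\mathbb S$ such that $\langle u,z\rangle\ge r$ and $z-[vu]\in Z$ for all $v>0$, however ties are broken.*

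*Proof.* The hypothesis on $M$ forces $n\ge28$.

*Case 1: at least $n/2$ coordinates satisfy $|z_i|\ge M/4$.* Choose a set $I$ of $\lfloor n/4\rfloor$ of them, and let $u=|I|^{-1/2}\sum_{i\in I}\operatorname{sgn}(z_i)e_i$. Then $\langle u,z\rangle\ge\sqrt{|I|}\,M/4\ge r$. The coordinates outside $I$ do not move, and they contribute at least $nM^2/64$ to $W$.

*Case 2: fewer than $n/2$ coordinates do so.* Let $I$ index the $\lfloor n/2\rfloor$ coordinates of smallest modulus. These all satisfy $|z_i|<M/4$. The other coordinates carry at least half of $W(z)$, and $\min\{z_i^2,M^2\}\le M|z_i|$. Hence

$$\sum_{i\notin I}|z_i|\ge nM/512. \tag{3.2}$$

Among the vectors $\sigma\in\{0,\pm1\}^n$ supported in $I$ with $\langle\sigma,z\rangle=0$, choose one whose support $S$ is maximal. We bound $|S|$ by the classical pigeonhole argument for subset sums. By maximality, the subset sums of $(z_i)_{i\in I\setminus S}$ are distinct. They are integers in an interval of length at most $nM/8$, so

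$$2^{|I\setminus S|}\le1+nM/8\le nM/4\le2^{n/4-2}.$$

Therefore $|S|\ge n/4$.

Let $\alpha=1/(16\sqrt M)$, and define

$$h_i=\begin{cases}(1+\eta)\sigma_i,& i\in I,\ \sigma_iz_i<0,\\ \sigma_i,& i\in I,\ \sigma_iz_i\ge0,\\ \alpha\operatorname{sgn}(z_i),& i\notin I.\end{cases}$$

For $\eta=0$ we have $\|h\|\le\sqrt n$, and (3.2) gives $\langle h,z\rangle/\|h\|\ge2r$. Fix $\eta\in(0,1/4]$ so small that $u:=h/\|h\|$ satisfies $\langle u,z\rangle\ge r$. Consider any step $s=[th]$ with $t>0$.

Suppose that $t>M/2$. For $i\in S$ we have $|s_i|\ge3M/8$, and so $|z_i-s_i|\ge M/8$. Thus $W(z-s)\ge nM^2/256$.

Suppose that $t\le M/2$. For $i\in I$ we have $|s_i|\le3M/4$, so the truncation in $W$ is inactive on $I$ before and after the step. Let $a$ be the largest integer nearest to $t$. On $S$ we have $|s_i|\ge a$ when $\sigma_iz_i<0$, and $|s_i|\le a$ otherwise. Hence

$$\sum_{i\in S}s_iz_i\le a\langle\sigma,z\rangle=0,$$

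and the coordinates in $I$ increase $W$ by at least $\sum_{i\in S}s_i^2$.

If $\alpha t<1/2$, no other coordinate moves. If $\alpha t\ge1/2$, then $t\ge1$, and the increase is at least $(n/4)(t/2)^2=nt^2/16$. In this case $|s_i|\le2\alpha t\le4\alpha^2t^2$ for $i\notin I$. Each summand of $W$ is $2M$-Lipschitz, so these coordinates decrease $W$ by at most $8nM\alpha^2t^2=nt^2/32$. In both cases $W(z-s)\ge W(z)$. ■

**Theorem 3.1.** *Let $n\ge28$, $N\ge4$ and*

$$r=2^{-14}\min\{\sqrt{nN},\,2^{n/8}\}.$$

*There is a selection for $f_r$ such that every exact run that uses it and starts at a vertex of $X$ satisfies*

$$f_r(x_k)=f_*+L(r\Delta)^p\qquad\text{for all }k\ge0,$$

*whatever the stepsizes are.*

*Proof.* Apply Lemma 3.1 with $M=\min\{N,2^{n/4}/n\}$, and select the vector $u$ at each point of $Z\cap X$. This is admissible by (2.1). The vertices of $X$ belong to $Z$, and $W\circ\mathbb P_X=W$ because $M\le N$. By (2.2), all iterates remain in $Z$. Their values are given by (2.1). ■

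**Remark 3.1.** For $4\le N\le2^{n/4}/n$, the radius in Theorem 3.1 differs from that in (1.2) by an absolute factor. The same example limits the result of [15] on weak sharp minima. For $p=1$ we have $f_r(x)\ge\eta\|x\|$ on $X$, where $\eta=2^{-14}L/\sqrt N$. With $v=2L\sqrt n\Delta/\eta$, the tolerance in [15, Corollary 3.1] is at most $\frac92L^2\sqrt n\Delta/\eta$. This is again an absolute multiple of $L\sqrt{nN}\Delta$.

### 3.2. Lower Bound on the Number of Iterations

For fixed $n$, the radius in Theorem 3.1 stays bounded as $N$ grows. The next construction delays the method instead of trapping it. It works like a counter: reducing a coordinate $z_j$ by one unit raises $z_{j-1}$ by about $z_j/r$, and this has to be undone before $z_j$ is reduced again.

Fix $r\ge1$ and $q\ge2$. Let $c_2=1/2000$, and let $c_j=c_{j-1}/(j\,24^{j-1})$ for $j\ge3$. For $z\in\mathbb R^q$ define

$$\psi_j(a):=c_jT_j(a,r),\qquad h(z):=\sqrt{r^4+z_1^2+z_2^2},\qquad \Psi(z):=h(z)-r^2+\sum_{j=2}^q\psi_j(|z_j|).$$

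Since $j\le1+j(j-1)/2$, we have

$$\|z\|_\infty<2r\quad\Longrightarrow\quad\Psi(z)\le4+\sum_{j\ge2}2^jc_j\le5. \tag{3.3}$$

**Lemma 3.2.** *If $z\in\mathbb Z^q$ and $\|z\|_\infty\ge2r$, then there is a unit vector $u\in\mathbb R^q$ such that $\langle u,z\rangle\ge r$ and*

$$\Psi(z-[vu])\ge\Psi(z)-80$$

*for all $v>0$, however ties are broken.*

*Proof.* By symmetry, assume that $z\ge0$. Let $j$ be the least index with $z_j\ge2r$.

*Case 1: $j=1$.* By continuity, some $u=(\cos\theta)e_1-(\sin\theta)e_2$ with $0\le\theta\le\pi/2$ has $\langle u,z\rangle=r$. No step decreases $z_2$, so no term $\psi_i$ decreases. Let $a=\sqrt{z_1^2+z_2^2}$. After the step, this radius is at least

$$\sqrt{a^2-r^2}-1\ge a-r^2/a-1.$$

The function $a\mapsto\sqrt{r^4+a^2}$ is convex and increasing, with derivative at most $\min\{1,a/r^2\}$. Hence $h$ decreases by at most $2$.

*Case 2: $j\ge2$.* Put $\alpha=6r/z_j\le3$, and let $u$ be the normalization of $\alpha e_j-e_{j-1}$. Then $\langle u,z\rangle\ge4r/\sqrt{10}\ge r$. For some $t>0$, a step adds $a=[t]$ to $z_{j-1}$ and subtracts $b=[\alpha t]$ from $z_j$. If $b=0$, then $\Psi$ does not decrease. Assume that $b\ge1$. From $b\le2\alpha t$ we obtain

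$$z_j\le bz_j\le12r(a+\tfrac12). \tag{3.4}$$

By convexity, the term $\psi_j$ decreases by at most $b\psi_j'(z_j)$.

Suppose that $j\ge3$. Then (3.4) and the definition of $c_j$ give

$$b\psi_j'(z_j)\le\psi_j'(bz_j)\le\psi_{j-1}\big(\tfrac12(a+\tfrac12)\big)\le\psi_{j-1}(a)+1.$$

The term $\psi_{j-1}$ increases by at least $\psi_{j-1}(a)$, and $h$ does not decrease. The net loss is at most $1$.

Suppose that $j=2$. By (3.4), the term $\psi_2$ decreases by at most $0.012(a+\frac12)/r$, and the change in $h^2$ is at least

$$a^2-24r(a+\tfrac12)\ge-156r^2.$$

If $a<100r$, then $\psi_2$ loses at most $2$, and $h$ loses at most $78$ because $h\ge r^2$. If $a\ge100r$, then $h^2$ gains at least $a^2/2$, and $h(z)\le r^2+2r+z_2\le13ra$. So $h$ gains at least

$$\frac{a^2/2}{2h(z)+a}\ge\frac a{54r},$$

which exceeds the loss in $\psi_2$. ■

**Theorem 3.2.** *Let $2\le q\le n$ and $1\le r\le N$. There is a selection for $f_r$ such that every exact run that uses it and starts at $N\Delta e_q$ satisfies*

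$$f_r(x_k)=f_*+L(r\Delta)^p\qquad\text{for all }0\le k\le\frac{c_q}{100}\,T_q(N,r),$$

*whatever the stepsizes are.*

*Proof.* If $\psi_q(N)<100$, only $k=0$ is concerned, and $\|x_0\|\ge r$. Assume that $\psi_q(N)\ge100$. We work in the span of $e_1,\dots,e_q$, which the selected directions do not leave. Define

$$U(z):=\min\Big\{\psi_q(N),\ \max_\pi\Psi(\pi z)\Big\},$$

where $\pi$ runs over the permutations of the $q$ coordinates.

At a lattice point with $\|z\|_\infty\ge2r$, fix a maximizing $\pi$, and select the vector given by Lemma 3.2 in the permuted coordinates. This is admissible by (2.1). If the projection in (2.2) is inactive, then $U$ decreases by at most $80$. If it is active, then the new point has a coordinate of modulus $N$, and $U$ takes its largest value $\psi_q(N)$.

We have $U(x_0)=\psi_q(N)$. By induction and (3.3), for all $k\le\psi_q(N)/100$,

$$U(x_k)\ge\psi_q(N)-80k\ge20\qquad\text{and}\qquad\|x_k\|_\infty\ge2r.\qquad■$$

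**Remark 3.2.** The flat part of $f_r$ can be removed if any positive error $\varepsilon$ is allowed. The function $f_r+\lambda\|\cdot\|^p$ with $0<\lambda\le\varepsilon/d^p$ is strictly increasing in $\|x\|$. At points of $X$, the vectors in (2.1) are $\varepsilon$-quasi-subgradients of it. Both lower bounds therefore persist for this function.

### 3.3. Convergence Analysis in Fixed Dimension

We now show that the bound of Theorem 3.2 can nearly be attained in the ranges stated in the introduction. Here we allow the inexactness considered in [15].

**Assumption 3.** *$\|\xi_k\|\le R$ for all $k$, and $\limsup_{k\to\infty}\varepsilon_k=\varepsilon<\infty$.*

The analysis has three parts. We first find stepsizes whose rounding error points toward a given target. We then build a convex function that decreases along such steps. Finally, we choose the target by cutting planes.

Let $\Sigma$ consist of the normalizations of the nonzero vectors in $\{0,\pm1\}^n$. Let $\mathcal M$ be the finite family of subspaces spanned by subsets of $\Sigma$, including $\{0\}$. Then

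$$\operatorname{dist}(\sigma,M)\ge n^{-n/2}\qquad\text{for }M\in\mathcal M,\ \sigma\in\Sigma\setminus M. \tag{3.5}$$

Indeed, take a basis of $M$ from $\Sigma$. Together with $\sigma$ it spans a parallelepiped of volume at least $n^{-n/2}$, because independent integer vectors have Gram determinant at least $1$. The base has volume at most $1$.

We use the constants

$$B=2^{9n},\qquad D=2B^{3n},\qquad H=1+2BD,\qquad K=8nBDH^n,$$

$$A=40Kn^{n/2},\qquad\kappa=A^{-n-2},\qquad C_n=4K/\kappa=2^{O(n^4)}.$$

Fix $u\in\mathbb S$. Sort the numbers $0,|u_1|,\dots,|u_n|$, and consider the $n$ gaps between neighbors. Call $t>0$ *regular* if every gap is either at most $1/(4nBt)$ or at least $B/t$.

For regular $t$, cut the list into clusters at the gaps of the second kind. For each cluster not containing $0$, form the vector with entries $\operatorname{sgn}(u_i)$ on the indices of that cluster and zeros elsewhere. Let $E(t)\in\mathcal M$ be the span of these mutually orthogonal vectors. Then

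$$\|u-u_{E(t)}\|_\infty\le1/(4Bt). \tag{3.6}$$

The regular numbers form finitely many intervals, closed in $(0,\infty)$, on each of which $E(t)$ is constant. The space $E(t)$ increases with $t$, equals $\{0\}$ for small $t$, and contains $u$ for large $t$. Each positive gap excludes an open interval whose endpoints have ratio $4nB^2\le B^3$. Consequently,

$$\text{every interval }[t,B^{3n}t]\text{ contains a regular number.} \tag{3.7}$$

**Lemma 3.3.** *Let $t$ be regular, $E=E(t)$, and let $z\in\mathbb R^n$ satisfy $z_E\ne0$. There is $v\in[t,2t]$ such that $s=[vu]$ belongs to $E$ and*

$$\langle s,z\rangle\ge v\langle u_E,z\rangle+\|z_E\|/B.$$

*Moreover, $[v'u]=s$ without ties whenever $|v'-v|<1/(2B)$.*

*Proof.* Write $u_E=\sum_{i=1}^ma_i\sigma_i$, where the $\sigma_i$ are the sign vectors of the clusters, in increasing order. With $a_0=0$ we have $a_i-a_{i-1}\ge B/t$. Put $\gamma_i=\langle\sigma_i,z\rangle$, and choose $l$ maximizing $16^{-l}|\gamma_l|$. Then

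$$\sum_{i<l}|\gamma_i|\le\frac{|\gamma_l|}{15},\qquad\|z_E\|\le\sum_i|\gamma_i|\le16^n|\gamma_l|.$$

Away from $\mathbb Z+\frac12$, the rounding error has the boundedly convergent expansion

$$\phi(a):=[a]-a=\sum_{\nu\ge1}\frac{(-1)^\nu}{\pi\nu}\sin(2\pi\nu a).$$

Define

$$F(v)=\sum_i\gamma_i\phi(a_iv),\qquad w(v)=1-\operatorname{sgn}(\gamma_l)\sin(2\pi a_lv)\in[0,2].$$

Let $\mathbb E$ denote the average over $v\in[t,2t]$.

For $i\ge l$, expand the product $w(v)\phi(a_iv)$. Its frequencies $\nu a_i$ and $\nu a_i\pm a_l$ are at least $\nu B/(2t)$, except for the zero frequency that occurs when $(i,\nu)=(l,1)$. A sinusoid of frequency $\lambda$ has average of modulus at most $1/(\pi\lambda t)$. Therefore

$$\Big|\mathbb E\big(w(v)\phi(a_iv)\big)-\mathbf 1_{\{i=l\}}\frac{\operatorname{sgn}\gamma_l}{2\pi}\Big|\le\sum_{\nu\ge1}\frac4{\pi^2\nu^2B}\le\frac1B.$$

For $i<l$ we use $|w\phi|\le1$.

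Let $\mathcal G$ be the set of $v\in[t,2t]$ for which every $a_iv$ has distance at least $1/B$ from $\mathbb Z+\frac12$. Since $a_it\ge1$, its complement has relative measure at most $4n/B$. Also $|wF|\le16^n|\gamma_l|$. Hence

$$\mathbb E(wF\mathbf 1_{\mathcal G})\ge|\gamma_l|\Big(\frac1{2\pi}-\frac1{15}-\frac{(1+4n)16^n}B\Big)>0.08|\gamma_l|.$$

So some $v\in\mathcal G$ has $F(v)\ge0.04|\gamma_l|\ge\|z_E\|/B$.

By (3.6), $\|vu-vu_E\|_\infty\le1/(2B)$. Thus $[v'u]=\sum_i[a_iv]\sigma_i$, without ties, whenever $|v'-v|<1/(2B)$. The inner product of this vector with $z$ is $v\langle u_E,z\rangle+F(v)$. ■

The next lemma selects the scale $t$. Part (iii) says that the progress made by the step survives when suitable components of the step are ignored.

**Lemma 3.4.** *Let $\beta,\tau>0$, $u\in\mathbb S$ and $\langle u,z\rangle\ge\tau$. There are $v,G>0$ and $E\in\mathcal M$ such that $s=[vu]\in E$ has the last property in Lemma 3.3, and the following statements hold.*

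(i) *$\langle s,z\rangle\ge G\ge\beta/K$.*

(ii) *$\|s\|\le2v\le(K/\tau)\min\big\{G,\ \max\{\|z_E\|,\beta\}\big\}$.*

(iii) *Let $M$ be a subspace not containing $E$, and let $\gamma>\beta$. If $|\langle\sigma,z\rangle|\ge\gamma$ for all $\sigma\in(\Sigma\cap E)\setminus M$, then some $s'\in s+M$ satisfies $\langle s',z\rangle\ge G$ and $\|s'\|\le KG/\gamma$.*

*Proof.* Let $t_1$ be the largest regular $t\le\beta/\tau$ with $\|z_{E(t)}\|\le\beta$. List the distinct spaces $E(t)$ with $t\ge t_1$ as $E_1\subsetneq\dots\subsetneq E_J$. Then $J\le n+1$ and $u\in E_J$.

For $i\ge2$, let $t_i$ be the least regular number with $E(t_i)=E_i$. By (3.7), there is a regular $t\in[t_i/D,t_i/2]$, and it has $E(t)\subseteq E_{i-1}$. Thus (3.6) gives

$$\|u-u_{E_{i-1}}\|\le D/t_i\qquad(i\ge2). \tag{3.8}$$

For $1\le i\le J$, put

$$w_i=\|z_{E_i}\|,\qquad\eta_i=\frac{w_i}{2Bt_i},\qquad m_i=\langle u_{E_i},z\rangle.$$

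Let $m_0=0$ and $\mu=\max_{i\ge1}(m_i+\eta_i)$. Then $\mu\ge m_J\ge\tau$. By (3.8),

$$m_i-m_{i-1}=\langle u-u_{E_{i-1}},z_{E_i}\rangle\le2BD\eta_i\qquad(i\ge2). \tag{3.9}$$

Since $\eta_i\le\mu-m_i$, it follows that $\mu-m_{i-1}\le H(\mu-m_i)$ for $i\ge2$. As $\mu-m_J\le\mu$, we obtain

$$\eta_i\le H^n\mu\qquad(1\le i\le J). \tag{3.10}$$

Let $j\ge1$ be the least index with $m_j+\eta_j\ge j\mu/J$. Then $w_j>0$, and

$$m_j+\eta_j-m_i\ge\mu/J\qquad(0\le i<j). \tag{3.11}$$

Apply Lemma 3.3 at $t_j$ to obtain $v$ and $s$. Set $E=E_j$ and $G=v\mu/J$. Since $\langle s,z\rangle\ge v(m_j+\eta_j)$, we have

$$\langle s,z\rangle-vm_i\ge G\qquad(0\le i<j). \tag{3.12}$$

(i) The first inequality is (3.12) with $i=0$. For the second, take a regular $t\in[2t_1,Dt_1]$. If $t>\beta/\tau$, then $t_1\mu\ge\beta/D$. Otherwise, the maximality of $t_1$ shows that $E(t)=E_i$ with $w_i>\beta$ and $t_i\le Dt_1$. Then (3.10) gives $t_1\mu\ge\beta/(2BDH^n)$. In both cases $G\ge t_1\mu/J\ge\beta/K$.

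(ii) We have $\|s\|\le2v=2JG/\mu\le KG/\tau$. If $j=1$, then $2v\le4\beta/\tau$. If $j\ge2$, then (3.9) and (3.11) give $\tau/J\le H\eta_j$, and so $2v\le4t_j\le Kw_j/\tau$.

(iii) Let $i\le j$ be the least index with $E_i\not\subseteq M$. Some $\sigma\in\Sigma\cap E_i$ lies outside $M$, so $w_i\ge\gamma>\beta$. Hence $i\ge2$.

Put $s'=s-vu_{E_{i-1}}\in s+M$. Then $\langle s',z\rangle\ge G$ by (3.12). From (3.8), (3.10) and $v\ge t_i$,

$$\|s'\|\le\frac{\sqrt n}2+\frac{Dv}{t_i}\le\frac{2Dv}{t_i}=\frac{4BDv\eta_i}{w_i}\le\frac{KG}\gamma.\qquad■$$

The squared distance need not decrease along these steps. As in Lemma 3.2, progress may require a long move in a subspace $M\in\mathcal M$ on which $z$ is small. We therefore discount the component $z_M$, and repeat the construction inside $M$. Surfaces flattened to fit a finite family of directions also appear in the work of Dupuis and Ishii [4] and of Craciun [2]. No result of those papers is used here.

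Fix $r\ge C_n$, and put

$$\tau=r/2,\qquad\rho=\kappa\tau/K\ge2,\qquad\beta=A^{-n-1}\rho^2.$$

Let $\ell\ge0$ be the least integer with $d\le\rho^{\ell+2}$, and let $b_i=\max\{d/\rho^i,\rho^2\}$ for $0\le i\le\ell$. For $i<\ell$ and $0\le m\le n$, set

$$\omega_i=\frac{\rho^2}{2b_i}\le\frac12,\qquad\beta_{i,m}=A^{m-n-1}b_{i+1}\ge\beta.$$

Also set $\delta_\ell=\beta/K$ and $\delta_i=\omega_i\delta_{i+1}$.

For $V\in\mathcal M$ define $\Phi_{\ell,V}(z)=\|z_V\|^2$ and, for $i<\ell$,

$$\Phi_{i,V}(z)=\max_{M\in\mathcal M,\ M\subseteq V}\Big\{\|z_V-z_M\|^2+\beta_{i,\dim M}^2+\omega_i\Phi_{i+1,M}(z)\Big\}. \tag{3.13}$$

By downward induction on $i$, each $\Phi_{i,V}$ is a maximum of functions $\langle Sz,z\rangle+c$ with $0\preceq S\preceq\mathbb P_V$ and $c\ge0$. Here $c=0$ if $i=\ell$, and $c\le2\beta_{i,\dim V}^2$ otherwise. In particular, $\Phi_{i,V}$ is convex. Since $\beta_{i,m}$ is nonincreasing in $i$, we also have, for $i<\ell$,

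$$0\le\Phi_{i+1,M}(z)\le\|z_M\|^2+2\beta_{i,\dim M}^2, \tag{3.14}$$

$$\Phi_{i+1,M}(z-s)\le\Phi_{i+1,M}(z)+2\|z_M\|\|s\|+\|s\|^2. \tag{3.15}$$

Write $\Phi:=\Phi_{0,\mathbb R^n}$. Then $0\le\Phi(z)\le2d^2$ for $\|z\|\le d$. The following lemma is our basic inequality.

**Lemma 3.5.** *Let $x\in X\cap\mathbb Z^n$, $y\in X$ and $u\in\mathbb S$, with $\langle u,x-y\rangle\ge\tau$. The stepsize $v$ given by Lemma 3.4 for $z=x-y$ satisfies*

$$\Phi(\mathbb Q(x-vu)-y)\le\Phi(x-y)-\delta_0.$$

*Proof.* Let $s,E,G$ be as in Lemma 3.4. We prove by downward induction on $i$ that

$$V\in\mathcal M,\quad E\subseteq V,\quad\|z_V\|\le b_i\quad\Longrightarrow\quad\Phi_{i,V}(z-s)\le\Phi_{i,V}(z)-\delta_i. \tag{3.16}$$

Under these hypotheses, Lemma 3.4(ii) gives

$$\|s\|\le\kappa b_i/\rho,\qquad\|s\|\le\kappa G/\rho. \tag{3.17}$$

For $i=\ell$, their product gives $\|s\|^2\le G$. Hence $\|z_V-s\|^2\le\|z_V\|^2-G$, which proves (3.16).

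Let $i<\ell$. Abbreviate $\beta_m=\beta_{i,m}$, and denote the expression in braces in (3.13) by $F_M(z)$. Since $s$ is a nonzero integer vector and $b_i/\rho\le b_{i+1}$, we have

$$1\le\|s\|\le\beta_0/A,\qquad\delta_i\le\min\{G/2,\beta_0^2\}.$$

Suppose, for a contradiction, that some $M$ in (3.13), of dimension $m$, satisfies

$$F_M(z-s)>\Phi_{i,V}(z)-\delta_i. \tag{3.18}$$

We first show that $z$ is small on $M$ and much larger along every other direction of $\Sigma\cap V$. From (3.14), $\langle s,z\rangle\ge0$ and $\|(z-s)_M\|^2\ge\frac12\|z_M\|^2-\|s\|^2$, we get

$$F_M(z-s)\le\|z_V-s\|^2-\tfrac12\|(z-s)_M\|^2+2\beta_m^2\le\|z_V\|^2-\tfrac14\|z_M\|^2+3\beta_m^2.$$

On the other hand, $\Phi_{i,V}(z)\ge\|z_V\|^2-\|z_{M'}\|^2+\beta_{\dim M'}^2$ for every $M'\subseteq V$ in $\mathcal M$. So (3.18) implies

$$\tfrac14\|z_M\|^2+\beta_{\dim M'}^2<\|z_{M'}\|^2+4\beta_m^2.$$

Taking $M'=\{0\}$ gives

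$$\|z_M\|\le4\beta_m\le b_{i+1}. \tag{3.19}$$

Now take $M'=M+\mathbb R\sigma$ with $\sigma\in(\Sigma\cap V)\setminus M$. This gives $\|z_{M'}-z_M\|^2\ge(A^2-20)\beta_m^2\ge(A\beta_m/2)^2$. By (3.5),

$$|\langle\sigma,z\rangle|\ge\operatorname{dist}(\sigma,M)\|z_{M'}-z_M\|-\|z_M\|\ge16K\beta_m. \tag{3.20}$$

*Case 1: $E\subseteq M$.* The step does not change $z_V-z_M$. By (3.19) and the induction hypothesis,

$$F_M(z-s)\le F_M(z)-\omega_i\delta_{i+1}=F_M(z)-\delta_i.$$

This contradicts (3.18).

*Case 2: $E\not\subseteq M$.* By (3.20) and Lemma 3.4(iii), there is $s'\in s+M$ with $\langle s',z\rangle\ge G$ and $\|s'\|\le G/(16\beta_m)$. Let $Y=V\cap M^\perp$. Since $s'\in V$ and $s_Y=s'_Y$,

$$\langle s_Y,z\rangle=\langle s',z\rangle-\langle s',z_M\rangle\ge\tfrac34G,\qquad\|s_Y\|^2\le\|s\|\|s'\|\le\tfrac1{16}G.$$

Hence

$$\|(z-s)_Y\|^2\le\|z_Y\|^2-G. \tag{3.21}$$

If $i+1<\ell$, then $\omega_ib_{i+1}=\rho/2$. By (3.15), (3.17) and (3.19), the last term of $F_M$ increases by at most

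$$9\omega_i\beta_m\|s\|\le\omega_ib_{i+1}\|s\|\le G/2.$$

So $F_M$ decreases by at least $G/2$.

If $i+1=\ell$, then

$$F_M(z)=(1-\omega_i)\|z_Y\|^2+\omega_i\|z_V\|^2+\beta_m^2.$$

By (3.17), $\omega_i\|s\|^2\le G/2$. With (3.21), $F_M$ decreases by at least $(1-\omega_i)G+2\omega_iG-G/2\ge G/2$.

Either conclusion contradicts (3.18), so (3.16) holds. In particular, $\Phi(z-s)\le\Phi(z)-\delta_0$.

It remains to account for the projection. Changing the signs of coordinates permutes $\mathcal M$, and so leaves $\Phi$ invariant. Being convex, $\Phi$ is therefore nondecreasing in the modulus of each coordinate. Since $y\in X$, projecting $x-s$ onto $X$ does not move any coordinate away from that of $y$. The conclusion follows from (2.2). ■

The target $y$ is supplied by the center-of-gravity method of Levin [9] and Newman [13]. Let $C_n\le r\le N$, and put

$$T_0=\min\{\lfloor2d^2/\delta_0\rfloor,(2N+1)^n\},\qquad T=(T_0+1)\big(\lceil3n\ln(d/\tau)\rceil+1\big).$$

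**Stepsize rule.** At the start of each block of $T$ iterations, set $P=X$. At iteration $k$, let $y$ be the centroid of $P$. If $\tilde g_k=0$, take any stepsize. Otherwise let $u=\tilde g_k/\|\tilde g_k\|$ and proceed as follows.

- *Descent.* If $\langle u,x_k-y\rangle\ge\tau$, choose $v_k$ to minimize $\Phi(\mathbb Q(x_k-v\tilde g_k)-y)$ over the $v>0$ that produce no tie.
- *Cut.* Otherwise, replace $P$ by $P\cap\{z:\langle u,z-y\rangle\le0\}$, and take any stepsize.

The rule is deterministic. It uses no values of $f$ and no knowledge of $L$, $p$, $R$ or $\varepsilon$.

**Theorem 3.3.** *Suppose that Assumptions 1–3 hold and $C_n\le r\le N$. Under the above rule, every block of $T$ iterations contains an index $k$ with*

$$f(x_k)<f_*+L\big((1+R)r\Delta+Rd\big)^p+\varepsilon_k.$$

*In particular,*

$$\liminf_{k\to\infty}f(x_k)\le f_*+L\big((1+R)r\Delta+Rd\big)^p+\varepsilon. \tag{3.22}$$

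*We always have $T=O_n(N^n\log N)$. If $2\le q\le n$ and $N^{1/q}\le r\le N^{1/(q-1)}$, then $T=O_n(T_q(N,r)\log N)$.*

*Proof.* Fix $x^*\in X^*$. Call $k$ *successful* if $\tilde g_k=0$ or $\langle\tilde g_k,x_k-x^*\rangle<r\|\tilde g_k\|$. At such an index, $\langle g_k,x_k-x^*\rangle<(1+R)r+Rd$, and Lemma 2.1 gives the stated inequality.

Suppose that a block has no successful index. At each of its cuts, every $z$ with $\|z-x^*\|\le\tau$ satisfies

$$\langle u,z-y\rangle=\langle u,z-x^*\rangle-\langle u,x_k-x^*\rangle+\langle u,x_k-y\rangle<\tau-r+\tau=0.$$

Thus $P$ always contains $x^*+(\tau/d)(X-x^*)$, whose volume is $(\tau/d)^n\operatorname{vol}X$.

By Grünbaum's theorem [5], a halfspace whose boundary passes through the centroid of a convex body contains at most a fraction $1-1/e$ of its volume. So the block has at most $3n\ln(d/\tau)$ cuts. Between cuts, $y$ is fixed, and Lemma 3.5 shows that each descent lowers $\Phi(x_k-y)$ by at least $\delta_0$. In particular, no lattice point is repeated. Hence at most $T_0$ descents are consecutive. The block then has fewer than $T$ iterations, a contradiction.

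The first estimate of $T$ is immediate. For the second, note that

$$\frac{2d^2}{\delta_0}=2KA^{n+1}\Big(\frac d\rho\Big)^2\prod_{i=2}^{\ell+1}\frac{2d}{\rho^i}.$$

We have $r=C_n\rho/2$ and $d\le2\sqrt n\,r^q=O_n(\rho^q)$. As $\rho\ge2$, this shows that $\ell=O_n(1)$. The factors with $i\ge q$ are $O_n(1)$. For $i<q$ they are $O_n(N/r^i)$, and $N/r^i\ge1$. Therefore

$$T_0+1=O_n\Big(\frac{N^2}{r^2}\prod_{i=2}^{q-1}\frac N{r^i}\Big)=O_n(T_q(N,r)).\qquad■$$

If only the limiting tolerance matters, random stepsizes suffice.

**Corollary 3.1.** *Suppose that Assumptions 1–3 hold with $R<1$. Let each $v_k$ be drawn, independently of the past and of $\tilde g_k$, from a fixed distribution that gives positive mass to every open subinterval of $(0,\infty)$. Then (3.22) holds almost surely with $r=C_n$.*

*Proof.* Take $r=C_n$ and $y=x^*$. At an unsuccessful index, Lemma 3.5 provides a stepsize $v$ for $u=\tilde g_k/\|\tilde g_k\|$. By Lemma 3.4(ii), $v\le K\max\{d,\beta\}/\tau$. The same step results whenever

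$$v\le v_k\|\tilde g_k\|<v+1/(2B).$$

Since $1-R\le\|\tilde g_k\|\le2$, these values of $v_k$ form an interval of length at least $1/(4B)$ inside a fixed bounded set. Its probability is bounded below by some $\theta>0$.

More than $T_0$ such steps cannot be consecutive. Conditionally on the past, any $T_0+1$ consecutive iterations therefore contain a successful index with probability at least $\theta^{T_0+1}$. Almost surely there are infinitely many successful indices. ■

To combine the two sides, let $\mathcal T(n,N,r)$ be the least $T$ for which some stepsize rule guarantees

$$\min_{k<T}f(x_k)<f_*+L(r\Delta)^p$$

for every continuous quasi-convex $f$ satisfying Assumption 2, every starting point, and every exact run.

**Corollary 3.2.** *For each $n\ge2$ there are $a_n,a_n'>0$ with the following properties.*

(i) *If $2\le q\le n$, $N^{1/q}\le r\le N^{1/(q-1)}$ and $r\ge C_n$, then*

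$$a_n\frac{N^q}{r^{1+q(q-1)/2}}\le\mathcal T(n,N,r)\le a_n'\frac{N^q}{r^{1+q(q-1)/2}}\log N.$$

(ii) *If $N\ge C_n$, then $a_nN^n\le\mathcal T(n,N,C_n)\le a_n'N^n\log N$.*

*Both statements hold whether or not the rule is allowed to know $f$.*

*Proof.* Combine Theorems 3.2 and 3.3. For the lower bound in (ii), take $q=n$. ■

**Remark 3.3.** Compared with [15, Theorem 3.1], estimate (3.22) with $r=C_n$ removes the diameter from the quantization term. By Corollary 3.2(ii), in the worst case this costs a number of iterations proportional to the number of feasible lattice points. Our rule serves to show that the lower bound is sharp, and we do not propose it for practical use.

**Remark 3.4.** Besides the factor $\log N$, two gaps remain. First, for $C_n\ll r\ll N^{1/n}$, Theorem 3.2 gives a lower bound of order $T_n(N,r)$, but we have not proved a matching upper bound. Second, for $n\ge28$, the least radius attainable for all $N$ lies between $2^{n/8-14}$ and $2^{O(n^4)}$, and we have not determined its exact growth.
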